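# Hints on a continuum: How far do loss predictors go with infinitely many actions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Luo and Agarwal (2020) found three obstacles to using a loss predictor with total error $\mathcal E$ in contextual bandits. Contexts, an unknown $\mathcal E$, and having many predictors each cost a polynomial factor in the regret. They left infinite action sets open. We treat $\beta$-Hölder losses on $[0,1]^D$ and prove lower bounds that are tight up to logarithmic factors. With $\rho=D/\beta$ and $1\le\mathcal E\le T$:

1. Contexts are free if and only if $\rho\ge1$.
2. Not knowing $\mathcal E$ is free if and only if $\sqrt2\le\rho\le2$. It is never free if only the mean loss is smooth.
3. Polynomially many predictors are free if and only if $\rho=2$.

Lipschitz losses on the unit square are therefore an example in which all three obstacles vanish. One algorithm has regret $\tilde O((1+\mathcal E^*)^{1/4}\sqrt T)$, where $\mathcal E^*$ is the error of the best predictor. This is optimal even with no contexts, one predictor and known error.

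## 1 Introduction

Suppose that before each round a learner sees a prediction $m_t$ of the loss $\ell_t$, and let $\mathcal E=\sum_t\|\ell_t-m_t\|_\infty^2$. In multi-armed bandits, regret of order $\sqrt{\mathcal E}$ is then possible (Wei and Luo, 2018).

Wei, Luo and Agarwal (2020), henceforth WLA, showed that contexts change the picture. The optimal regret becomes $\min\{\sqrt{\mathcal E}T^{1/4},\sqrt T\}$, it cannot be attained without knowing $\mathcal E$, and $M\le\sqrt T$ predictors cost $\Omega(M)$. They list infinite action sets as future work.

Discretizing the actions does not answer that question. For Lipschitz losses on an interval, the best bound of WLA on a grid gives $(\mathcal ET)^{2/5}$, whereas we show that the truth is $(\mathcal ET)^{1/3}$. Table 1 summarizes our results in terms of

$$S(V)=\min\Big\{\sqrt{VT},\ (VT^\rho)^{\frac1{2+\rho}}\Big\},\qquad \Gamma(V)=\min\Big\{\sqrt T,\ (V^{2-\rho}T)^{\frac1{4-\rho}}\Big\}.$$

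**Table 1.** Adversarial setting. "Free" means costing only logarithmic factors for all $\mathcal E\in[1,T]$.

| | $\rho<1$ | $1\le\rho<\sqrt2$ | $\sqrt2\le\rho<2$ | $\rho=2$ | $\rho>2$ |
|---|---|---|---|---|---|
| Regret with known $\mathcal E$ [Theorem 2] | $S+\Gamma$ | $S$ | $S$ | $S$ | $S$ |
| Contexts free? [Theorem 2] | no | yes | yes | yes | yes |
| Unknown $\mathcal E$ free? [Theorem 3] | no | no | yes | yes | no |
| Many predictors free? [Theorem 4] | no | no | no | yes | no |

- (Section 2) We bound from below the regret at every error level in terms of the regret with a perfect predictor.
- (Section 3) We attain this entire trade-off in adversarial and stochastic environments.
- (Section 4) We extend the algorithm to many predictors.

The upper bounds use minimax duality and are not computationally efficient. We do not optimize logarithmic factors.

**Techniques.**

- The lower bounds combine the hidden context of WLA with the hidden bump of Kleinberg (2004). Smoothness forces a deep bump to be wide, and the thresholds come from the choice of depth.
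- WLA explore the actions whose predicted gap is below one threshold. We explore all scales at once, so that large errors are detected cheaply on a coarse set of actions.
- The error cannot be observed. In the dual Bayesian game we replace it by its posterior median.

**Related work.** Krishnamurthy et al. (2019) study contextual bandits with continuous actions, and Liu et al. (2021) study bandits with higher-order smoothness, both without predictors. Locatelli and Carpentier (2018) and Hadiji (2019) study the cost of unknown smoothness, whereas here the smoothness is known. Jia et al. (2024) extend the construction of WLA to variance-dependent bounds for realizable models.

Our analysis uses the information-theoretic approach to adversarial bandits (Russo and Van Roy, 2016; Bubeck et al., 2015), with Hellinger distance as in Foster et al. (2021). The exploration rule is a multi-scale form of inverse gap weighting (Abe and Long, 1999) on barycentric spanners (Awerbuch and Kleinberg, 2004). Zhu et al. (2022) combine these two tools for linear losses.

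## 2 Problem Description and Lower Bounds

Fix $D\ge1$ and $\beta>0$, and put $\rho=D/\beta$ and $n_\beta=\lceil\beta\rceil-1$. Let $\mathcal F$ be the set of functions $[0,1]^D\to[0,1]$ whose partial derivatives of orders $1,\dots,n_\beta$ are bounded by 1, and whose derivatives of order $n_\beta$ are $(\beta-n_\beta)$-Hölder with constant 1.

In round $t\le T$ the learner sees a context $x_t$ and a predictor $m_t:[0,1]^D\to[0,1]$. It picks $a_t\in[0,1]^D$ and observes $\ell_t(a_t)\in[0,1]$. For a class $\Pi$ of $N$ policies,
$$\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).$$

- In the *adversarial* setting the sequence is fixed in advance, each $\ell_t\in\mathcal F$, and $\mathcal E=\sum_t\|\ell_t-m_t\|_\infty^2$.
- In the *stochastic* setting the rounds are i.i.d., $\mathbb E[\ell_t\mid x_t,m_t]\in\mathcal F$, and $\mathcal E=T\,\mathbb E\|\ell_t-m_t\|_\infty^2$. Only the mean must be smooth, so this is not a special case of the first setting.

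Call $(\sigma,\Delta)$ *admissible* if $0<\sigma=\Delta\le1$ in the adversarial setting, or $0<\sigma\le\Delta\le1$ in the stochastic setting. Such a pair describes a bump of mean depth $\sigma$ and realized depth $\Delta$. Define
$$F_B(V)=\sup_{(\sigma,\Delta)\text{ admissible}}\min\Big\{\sigma T,\ \frac V\Delta,\ \frac{\Delta\sigma^{1-\rho}T}{B}\Big\}.\tag{1}$$

**Theorem 1.** *There is a class $\Pi_T$ with $N=T^{O(1)}$ such that, in either setting and for all $V\in[1,T]$ and $B\ge1$:*

*(a) Every algorithm has regret $\Omega(S(V))$ against a constant policy in some environment with one context and $\mathcal E\le V$.*

*(b) An algorithm whose regret is at most $B$ whenever $\mathcal E=0$ has regret $\Omega(F_B(V))$ in some environment with $\mathcal E\le V$.*

The proof is in Appendix B, and Theorem 5 gives a matching upper bound. Below, upper bounds hold for every finite class and lower bounds hold for $\Pi_T$. Appendix D derives Theorems 2 and 3.

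**(Q1)** *What is the optimal regret when $\mathcal E\le V$ is known, and do contexts increase it?*

Let $R^*=S+\Gamma$ if $\rho<1$, and $R^*=S$ if $\rho\ge1$.

**Theorem 2.** *In both settings, the minimax regret for $V\in[1,T]$ is $\tilde\Theta(R^*(V))$. If all policies are constant and $V\ge T^{\rho/(1+\rho)}$, regret $\tilde O(S(V))$ is achievable for every $\rho$.*

Thus contexts are free when $\rho\ge1$. When $\rho<1$ and $V=\sqrt T$, they raise the regret from $T^{(1+2\rho)/(4+2\rho)}$ to $\sqrt T$. Letting $\rho\to0$ recovers the exponents of WLA.

**(Q2)** *Can the same regret be attained without knowing the error?*

**Theorem 3.** *A single algorithm can guarantee $\tilde O(R^*(\max\{1,\mathcal E\}))$ in all environments if and only if the setting is adversarial and $\sqrt2\le\rho\le2$. In every other case a polynomial factor is lost at some error level.*

**(Q3)** *Can the dependence on the number of predictors be logarithmic?*

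Now the learner sees $m_t^1,\dots,m_t^M$, and $\mathcal E^*$ is the smallest of their total errors. Put $B_0=\max\{\sqrt T,T^{1-1/\rho}\}$.

**Theorem 4.** *In the adversarial setting, regret $\tilde O(B_0+S(\max\{1,\mathcal E^*\}))$ is achievable without knowing $\mathcal E^*$. With $M=O(T)$ predictors, regret $\Omega(B_0)$ is unavoidable even if $\mathcal E^*=0$.*

We have $B_0=O(R^*(1))$ exactly when $\rho=2$, which gives the last row of Table 1.

**Other notation.** Constants, including those in $\lesssim$ and $\asymp$, depend only on $D$ and $\beta$, and $T$ exceeds such a constant. Tildes hide powers of $\ln(NMT)$. We write $J=1+\log_2T$ and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. If $P,P'$ are laws of a loss function, with marginals $P_b,P'_b$ at action $b$, then $H_p^2(P,P')=\sum_bp(b)H^2(P_b,P'_b)$.

## 3 Algorithms for a Single Predictor

**Theorem 5.** *In either setting and for each $B\in[1,T]$, let $R(V)=B+S(V)+F_B(V)$. Some algorithm guarantees, in all environments,*
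$$\mathrm{Reg}\lesssim \ln^2(T)\ln(NT)\,R(\max\{1,\mathcal E\}).$$

Note that $R$ is nondecreasing, $\lambda(V):=R(V)/V$ is nonincreasing, and $1\le R\le4T$ on $[1,2T]$.

**Reduction to a finite Bayesian game.** Let $\gamma=T^{-2}$. Take a grid $\mathcal A$ of $T^{O(1)}$ actions such that rounding an action to $\mathcal A$ changes each $f\in\mathcal F$ by at most $\gamma$. Round the policies to $\mathcal A$, replace each context $x$ by $(\pi(x))_{\pi\in\Pi}$, and round losses and predictions down to multiples of $\gamma$.

The learner can simulate this game. Its regret changes by at most 1, and the error becomes at most $2\mathcal E+1$, which changes $R$ by a constant factor.

Let $\mathcal F_\gamma$ be the convex set of functions $\mathcal A\to[0,1]$ within $\gamma$ of $\mathcal F$. Call a law *regular* if it is supported on $\mathcal F_\gamma$ (adversarial setting) or has its mean in $\mathcal F_\gamma$ (stochastic setting). Mixtures of regular laws are regular.

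There are now finitely many deterministic strategies. By the minimax theorem and compactness, it suffices to prove Theorem 5 with both sides averaged over a known, finitely supported prior on environments.

**Exploring at all scales.** The next two lemmas are proved in Appendix C.

**Lemma 6.** *There is a constant $k$ with the following property. For $\sigma\in[1/T,1]$ and nonempty $U\subseteq\mathcal A$, there is $W\subseteq U$ with $|W|\lesssim\sigma^{-\rho}$, and for each $a\in U$ a set $W(a)\subseteq W$ of at most $k$ points, such that*
$$|f(a)|\le\sum_{b\in W(a)}|f(b)|+\sigma/2\qquad\text{for all }f\in\mathcal F_\gamma-\mathcal F_\gamma.$$

Let $g:\mathcal A\to[0,1]$ have minimum 0, and let $h\ge1/T$. For each $\sigma\in\{h,2h,4h,\dots\}\cap(0,1]$, let $W_\sigma$ be the set from Lemma 6 for $U=\{g\le4\sigma\}$.

The distribution $p=p_{g,h}$ gives weight $h/(2\sigma)$ to the uniform distribution on each $W_\sigma$, and the remaining weight to a zero of $g$. Then
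$$\langle p,g\rangle\le2hJ,\qquad p(b)\gtrsim h\sigma^{\rho-1}\quad(b\in W_\sigma).\tag{2}$$

**Lemma 7.** *Let $P,P'$ be regular laws with means $\mu,\mu'$. Suppose that $\mathrm{Var}_P(\ell(b))\le v\le w$ and $\mathbb E_{P'}(\ell(b)-\mu(b))^2\le w$ for all $b$. Fix $r\ge h$ and $s\in(0,\infty]$. Let $G$ be the supremum of $\Delta\sigma^{1-\rho}$ over admissible pairs with $\sigma\ge r$ and $\Delta\le s$, or 0 if there are none. Then for all $a$,*
$$|\mu'(a)-\mu(a)|\le\frac{g(a)}2+O\Big(r+\frac ws+\frac{H_p^2(P,P')}{h}\big(JG+vh^{-\rho}\mathbf 1[v>h^2]\big)\Big).$$

**The algorithm.** Associate with each environment a label $Z=(\pi^*,V_Z)$. Here $\pi^*$ is a best policy, and $V_Z$ is the least of $1,2,4,\dots$ that is at least the error. Let $\mathcal H_t$ be the history before $a_t$ is chosen, including $x_t$ and $m_t$.

Given $\mathcal H_t$, let $q$ be the posterior of $Z$. Given also $Z=z$, let $P_z$ be the law of $\ell_t$, let $\mu_z$ be its mean, and let $v_z$ be the mean of $\|\ell_t-m_t\|_\infty^2$. Each $P_z$ is regular. We suppress the index $t$.

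> **Algorithm 1** (round $t$)
> 1. Let $\hat V$ be the least value with $q(V_z\le\hat V)\ge\frac12$. Let $q'$ be $q$ conditioned on $V_z\le\hat V$.
> 2. Let $P=\mathbb E_{q'}P_z$, with mean $\mu$, and let $v=2\,\mathbb E_{q'}v_z$.
> 3. Set $\hat R=R(\hat V)$, $h=\hat R/T+\lambda(\hat V)v$ and $g=\mu-\min\mu$.
> 4. Draw $a_t\sim p_{g,h}$.

**Proof of Theorem 5.** Write $R_z=R(V_z)$, $\lambda_z=\lambda(V_z)$ and $\bar R=\mathbb E_qR_z$.

*Exploration cost.* Since $q(V_z\ge\hat V)\ge\frac12$, we have $\hat R\le2\bar R$. Since $\lambda$ is nonincreasing, $\lambda(\hat V)v\le4\,\mathbb E_q[\lambda_zv_z]$. Also $\mathbb E[\sum_tv_Z\mid Z]\le V_Z$. Therefore
$$\mathbb E\sum_t\lambda_Zv_Z\le\mathbb ER_Z,\qquad \mathbb E\sum_th\le6\,\mathbb ER_Z.\tag{3}$$

*One round.* Fix $z$, and put $V^+=\max\{V_z,\hat V\}$ and $R^+=R(V^+)$. Apply Lemma 7 to $(P,P_z)$ with
$$w=2v_z+v,\qquad r=\max\{h,R^+/T\},\qquad s=V^+/R^+.$$
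Its moment conditions hold because $\mathbb E_P\|\ell_t-m_t\|_\infty^2=v/2$, which also gives $\|\mu-m_t\|_\infty^2\le v/2$. We bound its terms in turn.

- We have $r\le h+R_z/T$ and $w/s\le2\lambda_zv_z+h$.
- For a pair counted in $G$, the first two entries in (1) at $V^+$ are at least $R^+>F_B(V^+)$. So the third is at most $R^+$, and $G\le R^+B/T\le R^+h$.
- Suppose $v>h^2$. By AM-GM, $h^2\ge4v\hat R^2/(\hat VT)$, so $\hat R<\sqrt{\hat VT}$. Then $\hat R\ge S(\hat V)$ forces $\hat R^{2+\rho}\ge\hat VT^\rho$. Hence $vh^{-1-\rho}\le(\hat V/\hat R)(T/\hat R)^\rho\le\hat R$.

Let $\bar P=\mathbb E_qP_z$, $d_z=H_p^2(P_z,\bar P)$ and $I=\mathbb E_qd_z$. Convexity gives $H_p^2(P,\bar P)\le2I$, so $H_p^2(P,P_z)\le2d_z+4I$. We conclude that
$$|\mu_z-\mu|\le g+X_z,\qquad X_z\lesssim h+R_z/T+\lambda_zv_z+J(R_z+\hat R)(d_z+I).\tag{4}$$
By (2) and (4), the regret of the round given $Z=z$ is at most
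$$\langle p,\mu_z\rangle-\min\mu_z\le2\langle p,g\rangle+2X_z\le4hJ+2X_z.$$

*Summation.* We have $\mathbb E_q[(R_z+\hat R)(d_z+I)]\le\mathbb E_q[R_zd_z]+5\bar RI$. With (3), the Bayesian regret is at most a constant times
$$J\,\mathbb ER_Z+J\,\mathbb E\Big[R_Z\sum_t(d_Z+I)\Big].$$
There are at most $N(J+1)$ labels, so Lemma 8 in Appendix A finishes the proof. ∎

## 4 Algorithms for Multiple Predictors

With several predictors, $P$ may have large variance, because the labels disagree about which predictor is right. We handle this in the analysis by passing through a single label with small variance.

**Proof of the upper bound in Theorem 4.** Add the index of a best predictor to $Z$, and define $v_z$ using that predictor. Run Algorithm 1 with $R=B_0+S$. The bounds (3) are unchanged.

By Markov's inequality, the labels with $V_z\le\hat V$ and $v_z\le v$ have $q$-mass at least $1/4$. One of them, $z'$, has $d_{z'}\le4I$. Every marginal of $P_{z'}$ has variance at most $v$.

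Apply Lemma 7 to $(P_{z'},P)$ and to $(P_{z'},P_z)$, with $r=h$, $s=\infty$ and $w=\max\{1,v\}$. Both values of $H_p^2$ are $O(d_z+I)$. The variance term is at most $\hat R$ as before. Since $h\ge B_0/T$,
$$G\le\max\{1,(B_0/T)^{2-\rho}\}\le B_0^2/T\le\hat Rh.$$
Adding the two bounds gives (4). The summation is the same, now with at most $NM(J+1)$ labels. ∎

It remains open whether oracle-efficient algorithms attain these rates, and what many predictors cost when only the mean loss is smooth.

## Appendix A. Information Inequalities

Write $H=H(P,P')$. The identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ gives, for $|Y|\le\tau$ and any event $E$,
$$|\mathbb E_{P'}Y-\mathbb E_PY|\le2\sqrt{\mathbb E_PY^2}\,H+\tau H^2,\qquad P'(E)\le2P(E)+2H^2.\tag{5}$$

**Lemma 8.** *If $Z$ takes at most $n$ values and $1\le R_Z\le4T$, then $\mathbb E[R_Z\sum_t(d_Z+I)]\lesssim\ln(T)\ln(nT)\,\mathbb ER_Z$.*

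**Proof.** Given $\mathcal H_t$ and $Z=z$, observing $(a_t,\ell_t(a_t))$ raises $\ln q(z)$ in expectation by $\sum_bp(b)\mathrm{KL}(P_{z,b}\|\bar P_b)\ge d_z$. Observing contexts and predictors cannot lower it in expectation.

So, with $q_0$ the prior, $\mathbb E[\sum_td_Z\mid Z=z]\le\ln(1/q_0(z))$. Using $\ln y\le\ln(4nT)+y/(4nT)$,
$$\mathbb E\Big[R_Z\sum_td_Z\Big]\le\ln(4nT)\,\mathbb ER_Z+1.$$

Starting the same argument at time $t$ and averaging over $z$ gives $\mathbb E[\sum_{t'\ge t}I_{t'}\mid\mathcal H_t]\le\ln n$. We now use Khasminskii's moment argument. For $A=\sum_tI_t$,
$$A^j\le j!\sum_{t_1\le\dots\le t_j}I_{t_1}\cdots I_{t_j},$$
so repeated conditioning gives $\mathbb EA^j\le j!(\ln n)^j$. By Hölder's inequality and $R_Z\ge1$,
$$\mathbb E[R_ZA]\le(4T)^{1/j}\,j\ln n\ \mathbb ER_Z.$$
Take $j=\lceil\ln4T\rceil$. ∎

## Appendix B. Proofs for Lower Bounds

Fix a smooth $\chi:[0,1]^D\to[0,1]$ with $\chi(0)=0$ that equals 1 wherever the first coordinate is at least $1/2$. Let $\sigma_0\le1/8$ be a small enough power of two.

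For $\sigma\le\sigma_0$, place $K\asymp\sigma^{-\rho}$ disjoint cubes $U_1,\dots,U_K$ of side $C\sigma^{1/\beta}$ in $\{\chi=1\}$, with $K\ge8$. Rescale a fixed smooth bump to obtain functions $\phi_j$ with values in $[0,1]$ that vanish outside $U_j$ and equal 1 at its centre $u_j$. For $C$ large and $\sigma_0$ small, both $2\sigma\phi_j$ and $\sigma\chi$ satisfy the smoothness bounds of $\mathcal F$ with constant $1/2$.

The contexts are $0,\dots,T$. For each power of two $\sigma\in[T^{-2},\sigma_0]$ and each $u\in\{0,u_1,\dots,u_K\}$, the class $\Pi_T$ contains the constant policy $u$, and every policy that plays $u$ on one context and 0 elsewhere. Below, $\sigma$ always denotes such a power of two.

**Proof of Theorem 1(a).** Put $\epsilon=\sqrt{V/T}$, and choose $\sigma\in(cS(V)/2T,\ cS(V)/T]$ for a small constant $c$. Thus $\sigma\le c\epsilon$. Let
$$m_t\equiv\tfrac12,\qquad\ell_t=\tfrac12+\tfrac\epsilon4\zeta_t-\sigma\phi_j,$$
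where the $\zeta_t$ are i.i.d. with density $\cos^2(\pi y/2)$ on $[-1,1]$. Then $\ell_t\in\mathcal F$ and $\|\ell_t-m_t\|_\infty\le\epsilon$.

The square root of this density is Lipschitz. So the bump changes the law of one observation by at most $\kappa=O(\sigma^2/\epsilon^2)\le1$ in $H^2$.

Let $N_j$ count the plays in $U_j$, and put $n_0=4T/K\le T/2$. With no bump, some $j$ has $\Pr(N_j\le n_0)\ge3/4$. With bump $j$, the probability of this event is unchanged if we remove the bump after $\lfloor n_0\rfloor$ visits.

By backward induction, the Hellinger affinity between that modified process and the process with no bump is at least $(1-\kappa/2)^{\lfloor n_0\rfloor}$. Their squared Hellinger distance is therefore at most
$$n_0\kappa\lesssim T^2\sigma^{2+\rho}/V\le c^2.$$
For small $c$ their total variation distance is at most $1/4$. So $N_j\le T/2$ with probability at least $1/2$, and the regret against $u_j$ is at least $\sigma T/4$. In the adversarial setting, fix the $\zeta_t$ by averaging. ∎

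For part (b), fix $\theta\in[4\sigma,1]$, with $\theta=1$ in the adversarial setting, and an integer $L\in[1/\theta,T]$. Let $n=\lfloor T/L\rfloor$. Each context $i\in[n]$ appears exactly $L$ times (adversarial) or with probability $L/T$ in each round (stochastic). Context 0 fills the other rounds. The predictor is always $m=\frac12+\sigma\chi$.

- In the *null* environment, $\ell_t=m$.
- In *alternative* $(i,j)$, $\ell_t=m-(2\sigma/\theta)Y_t\phi_j\mathbf 1[x_t=i]$, with independent $Y_t\sim\mathrm{Bernoulli}(\theta)$. This is a valid environment with $\mathcal E=4\sigma^2L/\theta$.

**Lemma 9.** *Every algorithm has regret more than $\sigma KT/(8\theta L)$ in the null environment, or at least $\sigma L/2$ in some alternative.*

**Proof.** Let $n_{ij}$ be the expected number of rounds with $x_t=i$ and $a_t\in U_j$ under the null. The null regret is at least $\sigma\sum_{i,j}n_{ij}$. If the first option fails, then, since $n\ge T/(2L)$, some $n_{ij}\le1/(4\theta)\le L/4$.

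Couple the null with alternative $(i,j)$. The actions agree up to and including the first round with $x_t=i$, $a_t\in U_j$ and $Y_t=1$. Such a round exists with probability at most $\theta n_{ij}\le1/4$, and whether one occurs before time $t$ is independent of $x_t$.

Under the alternative, the expected number of rounds with $x_t=i$ and $a_t\notin U_j$ is therefore at least $3L/4-n_{ij}\ge L/2$. Compare with the policy that plays $u_j$ on context $i$ and 0 elsewhere. Each such round has mean regret at least $\sigma$, and no round has negative mean regret. ∎

**Proof of Theorem 1(b).** Let $(\sigma_1,\Delta)$ be admissible, let $R$ be its value in (1), and let $c$ be a small constant. If $R<2/c$, part (a) suffices. Otherwise take
$$\sigma\in(\sigma_0\sigma_1/2,\ \sigma_0\sigma_1],\qquad\theta=\sigma_1/\Delta,\qquad L=\lfloor cR/\sigma_1\rfloor.$$
These are allowed, since $\sigma_1\ge R/T$ and $1/\theta\le1/\sigma_1\le L\le T$. Moreover,
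$$\frac{\sigma KT}{8\theta L}\gtrsim\frac{\Delta\sigma_1^{1-\rho}T}{cR}\ge\frac Bc.$$
So for small $c$ the first option of Lemma 9 is excluded. Some alternative has regret at least $\sigma L/2\gtrsim R$ and error $4\sigma^2L/\theta\le R\Delta\le V$. ∎

**Proof of the lower bound in Theorem 4.** Take $\theta=1$. As in WLA, use the loss functions of the null and of all $nK$ alternatives as predictors. They are the same in every environment, so Lemma 9 applies, and $\mathcal E^*=0$ throughout.

The choice $\sigma=\sigma_0$, $L=\lceil\sqrt T\rceil$ gives $\Omega(\sqrt T)$. For $\rho>2$, the choice $\sigma\asymp T^{-1/\rho}$, $L=T$ gives $\Omega(T^{1-1/\rho})$. In both cases $nK=O(T)$. ∎

## Appendix C. Omitted Details for Upper Bounds

Let $\Phi(a)\in\mathbb R^k$ list the monomials of degree at most $n_\beta$, including the constant. For $1/T\lesssim\varepsilon\le1$, Taylor's theorem gives a partition of $\mathcal A$ into $O(\varepsilon^{-\rho})$ cells with the following property. On each cell, every function in $\mathcal F_\gamma$ or $\mathcal F_\gamma-\mathcal F_\gamma$ is within $\varepsilon$ of a linear function of $\Phi$.

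### C.1 Proof of Lemma 6

Take $\varepsilon=\sigma/(2k+2)$. In each cell $Q$, choose among $\{\Phi(a):a\in U\cap Q\}$ a basis of their span with maximum volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in that basis.

For $a\in U\cap Q$, let $W(a)$ be the basis points, and let $W$ be the union of these sets. Then $|f(a)|\le\sum_{b\in W(a)}|f(b)|+(k+1)\varepsilon$. ∎

### C.2 Proof of Lemma 7

Put $f=\mu'-\mu$, $u=|f(a)|$, $\xi=\ell-\mu$, $\delta=H_p^2(P,P')$ and $H_b=H(P_b,P'_b)$. If $u>s$, then $u\le u^2/s\le w/s$. So we may assume $2r\le u\le s$ and $u>g(a)/2$.

Choose the scale $\sigma\in\{h,2h,\dots\}$ with $\sigma\le u<2\sigma$. Then $r\le\sigma\le\min\{1,s\}$ and $g(a)\le4\sigma$. Lemma 6 and (2) give $b\in W_\sigma$ with
$$|f(b)|\ge\frac u{2k},\qquad H_b^2\lesssim\sigma^{1-\rho}\frac\delta h.$$
Apply (5) to $\xi(b)$ clipped to $[-\tau,\tau]$, and use AM-GM and $(y-\tau)_+\le y^2/\tau$. This gives
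$$\frac u{2k}\le\frac\sigma{8k}+\Big(\frac{8kv}\sigma+\tau\Big)H_b^2+\frac v\tau\mathbf 1[\tau<1]+\mathbb E_{P'}(|\xi(b)|-\tau)_+.\tag{6}$$
Here $(v/\sigma)H_b^2\lesssim v\sigma^{-\rho}\delta/h$. We always have $v\sigma^{-\rho}\le vh^{-\rho}$, and if $v\le h^2$ then $v\sigma^{-\rho}\le\sigma^{2-\rho}\le G$. So this term has the required form.

*Stochastic setting.* Take $\tau=\min\{1,s\}$. The pair $(\sigma,\tau)$ is admissible, so $\tau H_b^2\lesssim G\delta/h$. The last two terms of (6) vanish if $\tau=1$, and total at most $2w/s$ otherwise. Since $\sigma\le u$, the claim follows.

*Adversarial setting.* Let $\tau$ be the least of $\sigma,2\sigma,\dots$ that is at least $C_1v/\sigma$, for a constant $C_1$ chosen below. Then $\tau H_b^2\le(\sigma+2C_1v/\sigma)H_b^2$, which has the required form.

Consider $\Delta\in\{\tau,2\tau,\dots\}$ with $\Delta\le\min\{1,s\}$. We have $g(b)\le4\Delta$, and now $\xi\in\mathcal F_\gamma-\mathcal F_\gamma$ almost surely. By Lemma 6, $|\xi(b)|\ge\Delta$ forces $|\xi(b')|\ge\Delta/(2k)$ at one of the at most $k$ points $b'\in W_\Delta(b)$. By (5), Chebyshev's inequality and (2),
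$$P'(|\xi(b)|\ge\Delta)\lesssim v/\Delta^2+\Delta^{1-\rho}\delta/h.$$
For $\Delta>s$ this probability is at most $w/\Delta^2$, and for $\Delta>1$ it is zero. Therefore
$$\mathbb E_{P'}(|\xi(b)|-\tau)_+\le\sum_{\Delta=\tau,2\tau,\dots}\Delta\,P'(|\xi(b)|\ge\Delta)\lesssim\frac v\tau+\frac{JG\delta}h+\frac ws,$$
with a constant independent of $C_1$. Since $v/\tau\le\sigma/C_1$, a large $C_1$ makes all multiples of $v/\tau$ in (6) total at most $\sigma/(8k)$. The claim follows from $\sigma\le u$. ∎

### C.3 Constant policies

We prove the second claim of Theorem 2. The argument is a cell-by-cell Bayesian version of Dikin ellipsoid sampling (Abernethy et al., 2008; Rakhlin and Sridharan, 2013).

We use the following standard facts (Nesterov and Nemirovskii, 1994; Nesterov, 2004). A closed pointed convex cone of dimension at most $k$ has a self-concordant barrier $\psi$ on its relative interior with $\psi(ty)=\psi(y)-\nu\ln t$ and $\nu=O(k)$. In the norm $\|\cdot\|_y$ defined by $\nabla^2\psi(y)$:

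1. If $\|e\|_y\le1$, then $y+e$ lies in the cone.
2. For $e$ in the cone, $\|e\|_y\le-\langle\nabla\psi(y),e\rangle$. Also $-\langle\nabla\psi(y),y\rangle=\nu$.
3. $\psi(y')\ge\psi(y)+\langle\nabla\psi(y),y'-y\rangle+\omega(\|y'-y\|_y)$, where $\omega(x)=x-\ln(1+x)$.

Work in the finite Bayesian game, where the error is at most $3V$. Let $a^*$ be the comparator, replaced with probability $1/T$ by an independent uniform action. This changes the regret by at most 1, and the posterior $q$ of $a^*$ satisfies $q\ge1/(T|\mathcal A|)$.

For each cell $Q$, let $\psi_Q$ be the barrier of the cone generated by $\Phi(Q)$, of dimension $k_Q$. Put $y_Q=\sum_{a\in Q}q(a)\Phi(a)$, and let $(e_{Q,j})_j$ be orthonormal for $\|\cdot\|_{y_Q}$. By Fact 1,
$$y_Q\pm e_{Q,j}=\sum_{b\in Q}p^\pm_{Q,j}(b)\Phi(b)\quad\text{with }p^\pm_{Q,j}\ge0.$$
Play $p=\sum_{Q,j}(p^+_{Q,j}+p^-_{Q,j})/(2k_Q)$. On each cell it has the same mass and $\Phi$-moments as $q$.

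Condition on $\mathcal H_t$. Put $\xi=\ell_t-\mathbb E\ell_t$ and $f=\mathbb E[\xi\mid a^*]$. The regret of the round is at most $2\varepsilon-\mathbb Ef(a^*)$.

Expand $\Phi(a^*)\mathbf 1[a^*\in Q]=\sum_j\alpha_{Q,j}e_{Q,j}$. Fact 2 gives $\mathbb E|\alpha_{Q,j}|\le\nu$. Since $(p^+_{Q,j}+p^-_{Q,j})/2$ has mass $q(Q)$, polynomial approximation of $f$ gives
$$\Big|\mathbb Ef(a^*)-\sum_{Q,j,b}\tfrac12\big(p^+_{Q,j}-p^-_{Q,j}\big)(b)\,\mathbb E[\alpha_{Q,j}\xi(b)]\Big|\le(1+k\nu)\varepsilon.$$
Let $y_Q^+$ be the value of $y_Q$ after the observation. Since $\mathbb E\xi(b)=0$,
$$\mathbb E[\alpha_{Q,j}\xi(b)]=\mathbb E\big[\xi(b)\langle y_Q^+-y_Q,e_{Q,j}\rangle_{y_Q}\mid a_t=b\big].$$
Hence the regret of the round is at most $O(\varepsilon)+k\,\mathbb E[|\xi(a_t)|x]$, where $x=\|y_Q^+-y_Q\|_{y_Q}$ for the cell $Q$ containing $a_t$.

For $\eta\le1/2$ we have $|\xi|x\le\eta\xi^2+\omega(x)/\eta$. The expected sum of $\xi(a_t)^2$ over all rounds is at most $3V$.

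Each $y_Q$ is a martingale. By Fact 3, the expected sum of $\omega(x)$ is at most the expected increase of $\sum_Q\psi_Q(y_Q)$. By Fact 2, $\psi_Q$ is nonincreasing in each $q(a)$, so homogeneity bounds its range by $\nu\ln(T|\mathcal A|)$. Altogether,
$$\mathrm{Reg}\lesssim\varepsilon T+\eta V+\varepsilon^{-\rho}\ln(T)/\eta.$$
For $V\ge T^{\rho/(1+\rho)}$ we have $S(V)=(VT^\rho)^{1/(2+\rho)}\le V$. Take $\varepsilon=S(V)/T$ and $\eta=S(V)/(2V)$. ∎

## Appendix D. Locating the Thresholds

**Proof of Theorem 2.** The second claim was proved in Appendix C.3, and the lower bound $S$ is Theorem 1(a).

*Case $\rho\ge1$.* Apply Theorem 5 with $B=S=S(V)$. It suffices to show $F_S(V)\le S$. Suppose $\sigma T>S$ and $V/\Delta>S$. Then $S^2<VT$, so $S^{2+\rho}=VT^\rho$. The third entry of (1) is then at most $(V/S)(S/T)^{1-\rho}T/S=S$.

*Case $\rho<1$.* Take $B=\Gamma=\Gamma(V)$. If $V/\Delta>\Gamma$, the third entry of (1) is at most $\min\{1,V/\Gamma\}^{2-\rho}T/\Gamma\le\Gamma$. This proves the upper bound.

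Conversely, suppose the regret is at most $B$ whenever $\mathcal E\le V$. The pair $\sigma=\Delta=\min\{1,(V^2/T)^{1/(4-\rho)}\}$ has $\sigma T\ge\Gamma$, $V/\sigma\ge\Gamma$ and $\sigma^{2-\rho}T=\Gamma^2$. Theorem 1(b) gives $B\gtrsim\min\{\Gamma,\Gamma^2/B\}$, so $B\gtrsim\Gamma$. ∎

**Proof of Theorem 3.** Put $B=R^*(1)$, and note that $F_{CB}\ge F_B/C$ for $C\ge1$. By Theorems 1 and 5, the desired algorithm exists exactly when $F_B(V)=\tilde O(R^*(V))$ on $[1,T]$. This fails by a polynomial factor in four cases.

- *$\rho<1$.* Here $B\lesssim T^{1/3}$. With $V=T^{2/3}$ and $\sigma=\Delta=1$, we get $F_B(V)\gtrsim T^{2/3}$, whereas $R^*(V)\lesssim T^{5/9}$.
- *$1\le\rho<\sqrt2$.* Here $B=T^{\rho/(2+\rho)}$. With $V=T/B$ and $\sigma=\Delta=1$, we get $F_B(V)\ge V$, whereas $S(V)/V\le T^{(\rho^2-2)/(2+\rho)^2}$.
- *$\rho>2$.* Here $B=\sqrt T$. With $\sigma=\Delta=T^{-1/(2\rho-2)}$ and $V=\sigma^2T$, all entries of (1) equal $\sigma T$. But $S(V)/(\sigma T)\le(\sigma^\rho T)^{-1/(2+\rho)}$, and $\sigma^\rho T=T^{(\rho-2)/(2\rho-2)}$.
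- *Stochastic setting, $\sqrt2\le\rho\le2$.* With $\Delta=1$, $\sigma=T^{-1/(2+\rho)}$ and $V=\sigma T$, all entries of (1) equal $V$. But $S(V)/V\le\sigma^{1/(2+\rho)}$.

It remains to treat the adversarial setting with $\sqrt2\le\rho\le2$. Here $T/B=B^{2/\rho}$ and $S=S(V)=BV^{1/(2+\rho)}$. Put $x=\min\{1,V/S\}\in[1/B,1]$, so that $S\ge B(xB)^{1/(1+\rho)}$.

If $V/\sigma>S$, then $\sigma\le x$ and the third entry of (1) is at most $x^{2-\rho}B^{2/\rho}$. So $F_B(V)\le S$ follows from
$$x^{2-\rho}B^{2/\rho}\le B\,(xB)^{1/(1+\rho)}.$$
After taking logarithms, both sides are affine in $\ln x$, so it suffices to check the endpoints. At $x=1$ the inequality says $\rho^2\ge2$. At $x=1/B$ it says $(\rho-1)(\rho-2)\le0$. Both hold. ∎
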